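# Relational Marginal Problems: The Limits of Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational marginal problem moves a model to a new domain by fixing the probabilities of some formulas and maximizing entropy. We ask whether the model's *predictions* converge as the domain grows, and whether they can be learned. We consider unary and binary predicates and statistics with at most $k$ variables. First, for almost every choice of one statistic and of interior marginals at which its constraint is active, all queries about at most $k$ constants converge. Second, and this is our main result, the guarantee fails at $k+1$ constants for every $k\ge5$, and at six constants for $k=3,4$. For each such $k$ we construct a vocabulary, three-variable formulas and an open set of interior marginals such that, almost everywhere on this set, a conditional probability keeps oscillating between almost 0 and almost 1. There are no hard rules, and the oscillation survives all small $k$-variable perturbations of the statistics other than the unary frequencies. Third, in this example the prediction cannot be estimated from a sample that omits a growing number of constants, however slowly that number grows. The same construction shows that Markov logic networks with rescaled weights fail to converge on a set of weights of positive measure for every $k\ge3$, which is impossible for $k=2$. Finally, a small change of the objective restores convergence and learnability at all interior marginals, for queries of any size fixed in advance.

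## Introduction

Statistical relational models are usually trained on one set of constants and applied to another. For Markov logic networks (MLNs, Richardson and Domingos 2006) this is a known difficulty, because the meaning of a weight depends on the domain size (Shalizi and Rinaldo 2013; Poole et al. 2014). One remedy is to rescale the weights (Mittal et al. 2019). Another, due to Kuželka, Wang, Davis and Schockaert (2018), is to estimate the probabilities of some formulas on the training data, and then take the maximum-entropy distribution with these *relational marginals* on the target domain. They show that the marginals can be estimated accurately, and that marginals far enough inside the relational marginal polytope are realizable on every domain.

These guarantees concern the quantities that were fitted. A model is built, however, in order to answer other questions. The method solves the domain-size problem only if those answers settle down on large domains and tolerate small errors in the marginals. One might expect this to be true except at phase boundaries, or where a symmetry makes two kinds of worlds tie. An arbitrarily small perturbation would remove either exception.

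We show that this expectation is wrong, and for $k\ge5$ we find the exact query size at which it fails. The cause is the limited expressive power of $k$ variables. We use the construction of Cai, Fürer and Immerman (1992) to obtain two kinds of worlds whose contributions to the log-partition function agree at orders $n^2$ and $n$, under every small $k$-variable perturbation. The choice between them is then made by rounding effects. The model confidently predicts one kind or the other according to the residues of some expected counts modulo a fixed integer.

We address four questions.

1. Which predictions survive a change of domain? (Section *Short Queries*)
2. Can other predictions fail on an open set of models? (Section *Long Queries*)
3. Does more training data help? (Section *Estimation*)
4. Can the method be repaired? (Section *Stabilized Models*)

The main results answer the second and third questions. The other two answers follow from standard convexity arguments and mark the extent of the failure. *All proofs are in the appendix.*

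## Preliminaries

A vocabulary is a finite set of unary and binary predicates. A *world* $\Upsilon$ on $n$ constants is a set of ground atoms. Its *fragment* on a subset of the constants keeps the atoms that mention only those constants. A *local example* of width $k$ is a world on $\{1,\dots,k\}$. The *width-$k$ marginal* of a distribution over worlds is the law of the local example induced by a uniformly random injective $k$-tuple of constants. We assume $k\ge2$ and write $(n)_2=n(n-1)$.

A *statistic of width $k$* is the average, over injective $k$-tuples, of an isomorphism-invariant real function of the induced local example. These statistics form a finite-dimensional space $\mathcal T_k$, normed by the maximum absolute value of that function. "Almost every" refers to Lebesgue measure. For a quantifier-free formula $\alpha$ with at most $k$ variables, the fraction $T_\alpha$ of true injective groundings lies in $\mathcal T_k$. Thus $\mathcal T_k$ contains the Model B statistics of Kuželka et al. (2018), as well as their Model A statistics of width $k$.

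For $T\in\mathcal T_k$, the *rescaled MLN* is
$$P_{n,T}(\Upsilon)=\exp\big((n)_2\,[\,T(\Upsilon)-\psi_n(T)\,]\big),$$
where $\psi_n(T)$ normalizes the distribution. A grounding of a $j$-variable formula therefore has weight of order $n^{2-j}$, as in dense exponential random graph models (Chatterjee and Diaconis 2013).

For a list of statistics $\Phi$, let $P_{n,\Phi,\theta}$ be the distribution of maximum entropy $H$ on $n$ constants subject to $\mathbb E\,\Phi=\theta$. Write its entropy as $(n)_2V_n(\Phi,\theta)$. The feasible vectors $\theta$ form the *relational marginal polytope*. If $P_{n,\lambda\cdot\Phi}$ satisfies the constraints for some $\lambda$, then it equals $P_{n,\Phi,\theta}$ by duality.

These distributions are exchangeable, that is, invariant under permutations of the constants. If $P'$ is the restriction of an exchangeable $P$ from $n$ to $j\ge k$ constants, then $P'$ has the same width-$k$ marginal, and Shearer's inequality (Chung et al. 1986) gives
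$$H(P')/(j)_2\ \ge\ H(P)/(n)_2. \tag{1}$$
Hence the polytopes shrink with $n$, and $V_n$ and $\psi_n$ decrease to limits $V$ and $\psi$. The functions $\psi_n$ are convex and 1-Lipschitz, so they converge locally uniformly.

**Definition 1 (Interior marginals, active constraint).** A vector $\theta$ is *interior* if some ball around it lies in the polytope for every $n\ge k$. The first constraint is *active* if $V(\Phi,\theta)$ can be increased by changing $\theta_1$ alone.

**Definition 2 (Stability).** A *query* is a ground quantifier-free formula about a fixed list of constants. A query $q$ is *stable* at $(\Phi,\theta)$ if $P_{n,\Phi,\theta'}(q)$ has a limit as $n\to\infty$ and $\theta'\to\theta$.

## Short Queries

Generically, a model can be trusted on queries that are no wider than its statistics.

**Proposition 1.**

(a) *Fix any statistics $T_2,T_3,\dots$ in a finite list $\Phi$ from $\mathcal T_k$. For almost every pair $(T_1,\theta)$ such that $\theta$ is interior and the first constraint is active, every query about at most $k$ constants is stable.*

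(b) *For almost every $T\in\mathcal T_k$, the probability $P_{n,T}(q)$ converges for every query $q$ about at most $k$ constants. If $k=2$, it converges for every query.*

## Long Queries

The next theorem shows that, for $k\ge5$, neither part of Proposition 1 extends to one more constant.

**Theorem 2.** *Let $k\ge3$ and $t=\max(k+1,6)$. There are a vocabulary containing unary predicates $A_1,\dots,A_t$, quantifier-free formulas $\alpha_1,\dots,\alpha_l$ with at most three variables, and queries $q,q_0$ about $t$ constants, with the following properties for every $\delta>0$. Let $F_a$ denote the frequency of $A_a$.*

(a) *There are $\varepsilon>0$ and a nonempty open set $U\subset\mathbb R^{l+t}$ such that the following holds for every list $\Phi=(T_1,\dots,T_l,F_1,\dots,F_t)$ with $T_i\in\mathcal T_k$ and $\|T_i-T_{\alpha_i}\|<\varepsilon$. Every $\theta\in U$ is interior, and the first constraint is active there. For almost every $\theta\in U$,*
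$$\liminf_{n}P_{n,\Phi,\theta}(q\mid q_0)\le\delta,\qquad \limsup_nP_{n,\Phi,\theta}(q\mid q_0)\ge1-\delta .$$
*For every $\theta\in U$ and all large $n$, a prediction of at most $\delta$ and a prediction of at least $1-\delta$ both occur at marginals within $O(1/n)$ of $\theta$.*

(b) *For almost every $T$ in some nonempty open subset of $\mathcal T_k$, the same two limit inequalities hold for $P_{n,T}(q\mid q_0)$.*

For large $n$, the probability of $q_0$ in these models is at least a positive constant depending only on $k$. So for small $\delta$ the unconditional query $q\wedge q_0$ oscillates too. Taking $T_i=T_{\alpha_i}$ gives an ordinary relational marginal problem with no hard rules.

We now give the construction for $k\ge5$, so that $t=k+1$. For $k=3,4$ we use the one for $k=5$.

### Ideal Worlds

Let $B$ be the complete graph on $\{1,\dots,t\}$, with the edge $\{1,2\}$ doubled if $t$ is odd. In both cases vertex 1 has odd degree. Let $\Gamma_a$ be the group of even-weight binary vectors indexed by the edges at $a$, and let $\Gamma_0$ be trivial. Put $g=\max_a|\Gamma_a|$, which is a multiple of every $|\Gamma_a|$.

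The vocabulary has the unary predicates $A_a$, a binary predicate $E_f$ for every edge $f$ of $B$, and binary *marks* $M_1,\dots,M_l$.

**Definition 3 (Ideal world).** A *description* gives each constant $u$ a class $a\in\{0,\dots,t\}$ and a label $x_u\in\Gamma_a$. It also gives each edge $f$ a bit $\tau_f$. In its *ideal world*, $A_a$ holds exactly on class $a$. For distinct $u,v$ whose classes are endpoints of $f$, we put, modulo 2,
$$E_f(u,v)=\begin{cases}x_u(f)+x_v(f)&\text{if the classes are equal,}\\ x_u(f)+x_v(f)+\tau_f&\text{otherwise.}\end{cases}$$
All other atoms are false. The *parity* of the description is $|\tau|=\sum_f\tau_f \bmod 2$.

A *block* is a pair consisting of a class and a label. A set of constants is *ideal* if its fragment is the ideal world of some description.

Let $q_0=\bigwedge_aA_a(c_a)$, and let $q$ say that $\sum_{f=ab}E_f(c_a,c_b)$ is odd, where we take $a<b$. Labels have even weight. So in an ideal world satisfying $q_0$, this sum equals the parity.

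### The Formulas

The *core* of a world is obtained by deleting all atoms $M_i(u,v)$ with $u\ne v$. Number the ideal local examples of width two as $2,\dots,l$; this defines $l$.

- $\alpha_1(X,Y,Z)$ says that the core of the fragment on $X,Y,Z$ is not ideal, or that some $M_i(X,Y)$ holds.
- For $i\ge2$, $\alpha_i(X,Y)$ says that the core on $(X,Y)$ is the $i$-th ideal local example and that $M_i(X,Y)$ is false.

The marks ensure that the marginals determine the weights.

Let $N=(N_1,\dots,N_t)$ be the vector of class sizes, and put $N^\circ_a=n/(t+1)$. For each nontrivial character $\chi$ of $\Gamma_a$, let $\mu_{a,\chi}$ be the sum of $\chi(x_u)$ over class $a$. Write $\mu_{a,f}$ for the character $y\mapsto(-1)^{y(f)}$. Define
$$Q=|\mu|^2+\sum_{f=ab}\big(\mu_{a,f}-(-1)^{\tau_f}\mu_{b,f}\big)^2 .$$
The first term penalizes unequal block sizes. The second penalizes imbalances that do not match across an edge.

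In an ideal world, $Q$ is a sum over ordered pairs of a function of their fragment. Indeed, $\mu_{a,\chi}^2=\sum_{u,v}\chi(x_u+x_v)$ over class $a$, and $(-1)^{\tau_f}\mu_{a,f}\mu_{b,f}=\sum_{u,v}(-1)^{E_f(u,v)}$ over $u$ in class $a$ and $v$ in class $b$. The quantity $|N-N^\circ|^2$ is also such a sum. For parameters $1\ll J\ll\Lambda\ll\beta$, let $\lambda_i$ be the contribution of an ordered pair of type $i$ to $-\Lambda|N-N^\circ|^2-JQ$, and set
$$T_0=-\beta\,T_{\alpha_1}+\sum_{i\ge2}\lambda_iT_{\alpha_i}.$$
On ideal worlds,
$$(n)_2T_0=-\Lambda|N-N^\circ|^2-JQ+(\text{an affine function of }N\text{ with slope }O(\Lambda)). \tag{2}$$
The last term accounts for the omitted pairs $u=v$.

### The Residue Rule

Say that $\nu\in\mathbb Z^t$ has *sign* $s\in\{+1,-1\}$ if $\nu_1\equiv s$ and $\nu_2\equiv\dots\equiv\nu_t\equiv1\pmod g$.

**Proposition 3.** *For every $\delta>0$ there are $J,\Lambda,\beta$ and $\delta'>0$ such that the following holds for all large $n$ and all $T\in\mathcal T_k$ with $\|T-T_0\|<1$. Suppose that the expected counts $n\,\mathbb E F_a$ under $P_{n,T}$ are coordinatewise within $\delta'$ of a vector of sign $s$. Then $P_{n,T}(q\mid q_0)$ is at most $\delta$ if $s=+1$, and at least $1-\delta$ if $s=-1$.*

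**Example.** For $k=5$ there are six classes besides class 0, each with $g=16$ labels. If all six expected counts are 1 modulo 16, the model is nearly certain that $q$ is false, given $q_0$. Lowering the first count by two makes it nearly certain that $q$ is true. This changes one marginal by $2/n$.

The difficulty in proving Proposition 3 is that typical worlds are not ideal. A positive fraction of their pairs is wrong, and these errors interact. They contribute a term of order $n^2$ to the log-partition function, whereas the rounding effect is of constant order. The appendix compares the two parities to within an additive constant.

## Estimation

In the learning setting of Kuželka et al. (2018), there is an unknown population $\aleph$ on $n$ constants. The learner sees the fragment on a uniformly random set of $m$ constants, up to isomorphism. The marginals $\Phi(\aleph)$ can then be estimated with expected error $O(m^{-1/2})$. The predictions that they define may be impossible to estimate.

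**Theorem 4.** *Take $\Phi=(T_{\alpha_1},\dots,T_{\alpha_l},F_1,\dots,F_t)$ and $U$ as constructed for Theorem 2. For all large $n$ there are populations $\aleph^+,\aleph^-$ on $n$ constants, with marginals $\theta^\pm\in U$, such that*
$$P_{n,\Phi,\theta^+}(q\mid q_0)\le\delta,\qquad P_{n,\Phi,\theta^-}(q\mid q_0)\ge1-\delta .$$
*If $n-m\to\infty$, the total variation distance between their samples of size $m$ tends to zero.*

Consequently, on one of the two populations any estimator misses the maximum-entropy prediction by at least $1/2-\delta$ with probability at least $1/2-o(1)$. This holds even if the estimator knows $n$, has unlimited computing time, and sees all but $\log\log n$ of the constants.

## Stabilized Models

Small changes within $\mathcal T_k$ do not remove the oscillation, but small changes of the width of the query do. Fix $\ell\ge k$ and $\eta>0$, and write $P_\ell$ for the width-$\ell$ marginal of $P$. For $n\ge\ell$, let $\widetilde P_{n,\theta}$ maximize
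$$H(P)/(n)_2+\eta\,H(P_\ell) \tag{3}$$
over exchangeable distributions with $\mathbb E\,\Phi=\theta$. Its entropy is within $O(\eta n^2)$ of the maximum, because $H(P_\ell)$ is bounded independently of $n$.

**Proposition 5.** *Let $\Phi$ be any list from $\mathcal T_k$, and let $\theta$ be interior. For every query $q$ about at most $\ell$ constants, $\widetilde P_{n,\theta}(q)$ converges. Moreover, there is $K$, independent of $n$, such that*
$$|\widetilde P_{n,\theta}(q)-\widetilde P_{n,\theta'}(q)|\le K|\theta-\theta'|^{1/2}$$
*for all $\theta'$ in a fixed neighbourhood of $\theta$.*

Suppose the population has these marginals $\theta$. Using the sample marginals, and an arbitrary answer when they fall outside the neighbourhood, then gives expected prediction error $O(m^{-1/4})$. The bound is uniform over target domain sizes.

## Related Work

The behaviour of MLNs on growing domains has been studied by Poole et al. (2014), Weitkämper (2021) and Koponen (2025). Tousinejad and Koponen (2026) prove a zero-one law for a particular family of scaled MLNs. Jaeger and Schulte (2018) study projective fragments, in which query probabilities do not depend on the domain size. Kuželka and Kungurtsev (2019) use interiority to bound the running time of weight learning for two-variable formulas. We know of no earlier result that decides whether predictions converge for generic interior marginals.

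Chatterjee and Diaconis (2013) describe dense exponential random graphs by a variational problem, which determines the limit when the maximizer is unique. Alvarado, Ramon and Wang (2026) study entropy maximizers with several relations. Such variational problems describe the order $n^2$, at which our two parities are tied.

Limits of probabilities conditioned on a hard first-order sentence need not exist (Grove, Halpern and Koller 1996). In our example all constraints are soft, and the failure persists under perturbation. Dependence of a Gibbs state on the system size is also known for spin glasses (Newman and Stein 1992), where it comes from random couplings. Our couplings are deterministic and treat all constants alike.

Several tools in the proofs are classical. The ideal worlds are a form of the construction of Cai, Fürer and Immerman (1992). Lemma 2 is a weighted version of the link between counting logic and treewidth (Dvořák 2010). The recursion in Lemma 3 is of Kirkwood–Salsburg type (Ruelle 1969). Proposition 1 adapts the usual argument that derives generic uniqueness from differentiability of the pressure (Israel 1979).

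## Conclusions

Fixing relational marginals does not by itself make predictions independent of the domain size. For $k\ge5$, the generic guarantee covers queries about $k$ constants and no more, and rescaling the weights has the same threshold. Beyond it, a prediction can depend on arithmetic information that a sample does not contain. Objective (3) removes this dependence at an arbitrarily small cost in entropy per atom.

Our vocabulary grows with $k$, and the open set of marginals is small. We make no claim about how often the phenomenon occurs in practice. We leave open the exact query size for $k=3,4$, the case of a single undirected relation, and the case in which the whole width-$k$ marginal is constrained.

## Appendix: Proofs

### Proof of Proposition 1

(a) Changing $T_1$ by $E\in\mathcal T_k$ moves every attainable expectation by at most $\|E\|$. So near an interior pair $(T_1,\theta)$, a fixed ball around $\theta$ stays inside all the polytopes. On this ball the functions $V_n(\Phi,\cdot)$ are concave and uniformly bounded. They are therefore Lipschitz near $\theta$, uniformly in $n$. The first remark then shows that $V$ is locally Lipschitz in $T_1$ too. By Rademacher's theorem, $V$ is differentiable at almost every interior pair.

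Fix such a pair and let $\theta^{(n)}\to\theta$. Let $\pi$ be a limit point of the width-$k$ marginals of $P_{n,\Phi,\theta^{(n)}}$. For any $j\ge k$, restrict these models to $j$ constants and pass to a subsequence. By (1), we obtain a distribution with marginal $\pi$ and entropy at least $(j)_2V(\Phi,\theta)$. Hence
$$E\mapsto V\big((T_1+E,T_2,\dots),(\theta_1+\mathbb E_\pi E,\theta_2,\dots)\big)$$
has a minimum at $E=0$. This gives $D_{T_1}V[E]+\partial_{\theta_1}V\cdot\mathbb E_\pi E=0$ for all $E$. An active constraint has $\partial_{\theta_1}V\neq0$ by concavity, so $\pi$ is uniquely determined. By exchangeability, $\pi$ determines all queries about at most $k$ constants.

(b) The gradient of $\psi_n$ is the width-$k$ marginal of $P_{n,T}$. It converges wherever the convex function $\psi$ is differentiable, which is almost everywhere.

Now let $k=2$, and call the fragment on a single constant its type. Given all types, the pairs are independent, with laws that do not depend on $n$. The vector $p$ of type frequencies has weight $\exp(n^2(\phi(p)+o(1)))$ for a quadratic $\phi$. Adding a width-one statistic adds an arbitrary linear function to $\phi$. For almost every linear function the maximizer on the simplex is unique. Then $p$ converges in probability, and every query probability converges. ∎

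### Conventions

Until the end of the proof of Theorem 4, let $k\ge5$ and $t=k+1$. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $k$. We first choose $\delta'$ and $\gamma$ small. We then choose $J,\Lambda,\beta$ large, in this order, and finally take $n$ large. All estimates are uniform over
$$\mathcal O=\{T\in\mathcal T_k:\|T-T_0\|<1\}.$$

Given a description, a pair is *defective* if some atom mentioning both of its constants differs from the ideal world. A world is *near* the description if it agrees with the ideal world on single constants, and every constant lies in at most $\gamma n$ defective pairs. A world is *good* if it is near a description whose $t+1$ classes all have size at least $n/(2t+2)$.

We often use the following rule. If $\{u,v,w\}$ is ideal, $u$ and $w$ have the same class, and the classes of $u$ and $v$ are endpoints of $f$, then
$$E_f(u,v)=E_f(u,w)+E_f(w,v). \tag{4}$$

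### Typical Worlds

**Lemma 1.** *Under $P_{n,T}$, the world is good with probability at least $1-e^{-n}$. Every good world is near exactly $\prod_a|\Gamma_a|$ descriptions, all of the same parity.*

*Proof.* There are $e^{O(n^2)}$ worlds. An ideal world with nearly equal classes, and nearly equal blocks within each class, has $T_0=o(1)$. So $T_0\ge-C$ outside an event of probability $e^{-n^2}$. We consider only worlds with $T_0\ge -C$.

Put $\kappa=\Lambda/\beta$. Since $\lambda_i=O(\Lambda)$, we have $T_{\alpha_1}=O(\kappa)$. Every non-ideal triple satisfies $\alpha_1$ in some order. Thus non-ideal triples, pairs and single constants all have frequency $O(\kappa)$. Counting non-ideal constants in class 0, we get
$$T_0\le-\Lambda|N-N^\circ|^2/n^2+O(J+\Lambda\kappa).$$
Hence $|N-N^\circ|^2=O(J/\Lambda+\kappa)n^2$, and all classes have the required size.

Suppose a constant $v$ lies in at least $C_1\kappa n^2$ non-ideal triples. Make every atom mentioning $v$ false. A triple $\{v,u,w\}$ is now ideal whenever $\{u,w\}$ is. So the log-weight of the world increases by at least
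$$\beta(C_1-C)\kappa n-C\Lambda n\ge(C_1-2C)\Lambda n .$$
This map is at most $e^{O(n)}$-to-one. For large $C_1$, a union bound excludes all such $v$, except with probability $e^{-2n}$. In particular, all single constants are ideal.

Choose a uniformly random reference $r_a$ in each class $a\ge1$. Put $x_u=(E_f(u,r_a))_f$ if $\{u,r_a\}$ is an ideal pair, and $x_u=0$ otherwise. Put $\tau_f=E_f(r_a,r_b)$ for $f=ab$. Take $u,v$ in classes $a,b\ge1$, neither of them a reference. By (4), their pair is correct if $\{u,v,r_a\}$ and $\{v,r_a,r_b\}$ are ideal. An ideal pair that meets class 0 is always correct. So some choice of references gives $O(\kappa n^2)$ defective pairs.

At most $O(\sqrt\kappa\,n)$ constants $v$ now lie in more than $\sqrt\kappa\,n$ defective pairs. For each such $v$, averaging gives another $w$ in its class with the following property: for all but $O(\kappa n)$ constants $u$, the triple $\{v,w,u\}$ is ideal and the pair $\{w,u\}$ is correct. Relabel $v$ by $x_w+(E_f(v,w))_f$, using the old label of $w$. By (4), after all these changes every constant lies in $O(\sqrt\kappa\,n)\le\gamma n$ defective pairs.

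Finally, suppose a good world is near both $(x,\tau)$ and $(x',\tau')$. For $u,v$ in one class, there is $w$ in that class whose pairs with $u$ and $v$ are correct in both descriptions. So $x_u+x'_u$ is a constant $\sigma_a\in\Gamma_a$ on class $a$. A pair between classes $a$ and $b$ that is correct in both descriptions gives $\tau'_f=\tau_f+\sigma_a(f)+\sigma_b(f)$. Conversely, every such $\sigma$ gives the same ideal world. It preserves the parity because each $\sigma_a$ has even weight. ∎

### Sums That Cannot See the Parity

Let $\mathcal D$ be the convex set of nonnegative real block sizes $\mathbf n=(n_b)$ with total $n$ and all class sizes at least $n/(2t+2)$. Call $\mathbf n$ *balanced* if the blocks within each class have equal size.

A function of $\tau$ and blocks $b_1,\dots,b_j$ is *local* if it depends only on the ideal fragment on distinct constants from these blocks. A *clique tree* is a graph built from a $k$-clique by repeatedly gluing a new $k$-clique along one existing edge.

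**Lemma 2.** *Let $\mathbf n$ be balanced.*

(a) *If $\phi(b_0,\dots,b_j)$ is local and $j\le k-1$, then $\sum_{b_0}n_{b_0}\phi$ is local.*

(b) *Take a clique tree, or a clique tree with two vertices identified. Let $W$ be a product of local functions, each with its arguments in one of the glued cliques. Then $\sum_{b_1,b_2,\dots}W\prod_in_{b_i}$, with one block for each vertex, does not depend on $\tau$.*

*Proof.* (a) Fix the class $a\ge1$ of $b_0$, since class 0 is trivial. The label of $b_0$ is uniform on $\Gamma_a$.

If some $b_i$ has class $a$, the bits between $b_0$ and $b_i$ are uniform on $\Gamma_a$. By (4), these bits and the fragment on $b_1,\dots,b_j$ determine all other bits at $b_0$.

Otherwise, choose one $b_i$ from each class that occurs. There are at most $t-2$ of them, so the bits joining them to $b_0$ involve a proper subset of the coordinates of its label. These bits are therefore independent and uniform, whatever $\tau$ is. Again (4) determines the rest.

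(b) By (a), we may sum out vertices one at a time, provided that the graph has treewidth at most $k-1$. A clique tree has a tree decomposition whose bags are its cliques, with adjacent bags sharing two vertices.

Suppose that $u$ and $v$ are identified, and take the path of bags from one containing $u$ to one containing $v$. Replace each bag on the path by a small bag, consisting of its intersections with its neighbours on the path, together with $u$ or $v$ at the ends. Attach the original bag and its other subtrees to this small bag. The small bags have at most four vertices. Adding the identified vertex to all of them gives a tree decomposition of the new graph with bags of size at most $\max(k,5)=k$. ∎

### The Contribution of the Defects

**Lemma 3.** *For a description with block sizes $\mathbf n\in\mathcal D$, the sum of $e^{(n)_2T}$ over the worlds near it is*
$$\exp\big(-\Lambda|N-N^\circ|^2-JQ+G_\tau(\mathbf n)+O(1)\big),$$
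*where $G_\tau$ is a smooth function on $\mathcal D$ with these properties.*

1. *Its first derivatives are $O(n)$ and its second derivatives are $O(1)$.*
2. *At a balanced point, its derivative vanishes in every direction that preserves the class sizes.*
3. *At a balanced point, $G_\tau-G_{\tau'}=O(1)$ for all $\tau,\tau'$.*

*Proof.* **Step 1: energies.** A *defect* $(e,d)$ is a pair $e$ together with the nonempty set $d$ of its wrong atoms. A world near the description is given by a set $\xi$ of defects on distinct pairs. Möbius inversion on each $k$-tuple gives
$$(n)_2\big(T(\Upsilon)-T(\text{ideal})\big)=\sum_{K,D}w(K,D)\,\mathbb 1[D\subseteq\xi].$$
Here $K$ is an injective $k$-tuple, and $D$ is a nonempty set of defects on distinct pairs of $K$. For fixed positions and values of $D$, the coefficient $w(K,D)$ is local, and $|w|\le C\beta n^{2-k}$. Write the terms with $|D|=1$ as $-\sum_{(e,d)\in\xi}\Delta_e(d)$, and call the sum of the other terms $R$.

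The number of injective tuples with blocks $b_1,\dots,b_v$ is
$$\prod_{i=1}^v\big(n_{b_i}-|\{i'<i:b_{i'}=b_i\}|\big). \tag{5}$$
We use (5) to extend sums over injective tuples to real $\mathbf n$, dropping the factors of any constants that are held fixed. Multiplying out gives a signed combination of unrestricted sums with some indices identified. For $v\le n^{1/4}$ and $i\le2$, the terms with at least $i$ identifications have total absolute weight $O(v^{2i}n^{v-i})$. The $i$-th derivatives of (5) have total absolute weight $O(v^in^{v-i})$.

It follows that $\Delta_e(d)$ has $i$-th derivatives $O(\beta n^{-i})$. By Lemma 2(a), at balanced points it is a local function of the blocks of $e$.

A lone defect either makes its own pair non-ideal, or violates (4) for every other constant in the class of one endpoint. It therefore costs at least $c\beta-O(\Lambda)$. Every point of $\mathcal D$ is within $O(1)$ of an integer vector with at least two constants in each block. So there is $c_0>0$, depending only on $k$, such that $\Delta_e(d)\ge4c_0\beta$ throughout $\mathcal D$. Put $\zeta=e^{-c_0\beta}$.

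**Step 2: a recursion.** For $0\le\vartheta\le1$, give the worlds near the description the weights $\exp(-\sum\Delta+\vartheta R)$. Let $Z_\vartheta$ be their sum and $\mathbb E_\vartheta$ the corresponding expectation. Put $\rho(S)=\mathbb E_\vartheta\mathbb 1[S\subseteq\xi]$, which is zero if $S$ has two different defects on one pair.

Let $h_d$ be the change in $R$ when a correct pair $e$ receives the defect $(e,d)$. Only $O(\gamma n^{k-2})$ tuples contain both $e$ and another defective pair. So for small $\gamma$ we have $\sum_d|h_d|\le c_0\beta/2$. Removing a defect thus multiplies the weight by at least $1/\zeta$, which gives
$$\rho(S)\le\zeta^{|S|}. \tag{6}$$

Call a constant *saturated* if it lies in $\lfloor\gamma n\rfloor$ defective pairs other than $e$. Unless an endpoint of $e$ is saturated, the conditional probability of $(e,d)$ given all other pairs is
$$\frac{e^{z_d}}{1+\sum_{d'}e^{z_{d'}}},\qquad z_{d'}=-\Delta_e(d')+\vartheta h_{d'}.$$
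This function is holomorphic, with modulus at most $\zeta$, where all $\operatorname{Re}z_{d'}\le-2c_0\beta$. Expand it as
$$\sum_{j\ge0}\vartheta^j\sum_{d_1,\dots,d_j}p_e(d;d_1,\dots,d_j)\,h_{d_1}\cdots h_{d_j},$$
with coefficients symmetric in $d_1,\dots,d_j$. Cauchy's estimates give $|p_e|\le\zeta(c_0\beta)^{-j}$. The $i$-th derivatives of $p_e$ in $\mathbf n$, for $i\le2$, obey the same bound times $Cn^{-i}$. At balanced points, $p_e$ is local.

Put $L=\lceil\log^2n\rceil$. Truncating the series at $j=L$ causes an error of at most $\zeta2^{-L}$. Let $(e,d)\in S$ with $|S|\le\sqrt n$, and put $S'=S\setminus\{(e,d)\}$. By (6), the probability that $S'\subseteq\xi$ and an endpoint of $e$ is saturated is at most $2^{n+1}(C\zeta)^{\gamma n/2}\zeta^{|S'|}\le2^{-L}\zeta^{|S|}$. Substituting the expansion of each $h_{d_i}$ gives
$$\rho(S)=\sum_{j\le L}\vartheta^j\sum p_e(d;d_1,\dots,d_j)\prod_{i=1}^jw(K_i,D_i)\;\rho\Big(S'\cup\bigcup_iD_i'\Big)+O(2^{-L}\zeta^{|S|}). \tag{7}$$
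The inner sum is over $(d_i,K_i,D_i)$ such that $(e,d_i)\in D_i$ and $D'_i=D_i\setminus\{(e,d_i)\}$ is nonempty.

**Step 3: iteration.** We have $\log Z_1=\log Z_0+\int_0^1\mathbb E_\vartheta R\,d\vartheta$. The same union bound for independent pairs gives
$$\log Z_0=\sum_e\log\Big(1+\sum_de^{-\Delta_e(d)}\Big)+o(1).$$

Start from each term $w(K_1,D_1)\rho(D_1)$ of $\mathbb E_\vartheta R$. Apply (7) to the oldest defect in the current set $S$, breaking ties by the order of the tuples and the positions in them. Stop when $S$ is empty, or after $L$ steps.

A *history* records the choices made up to some step. It is *complete* if its current set is empty. Its *shape* is the history up to renaming of constants. A history has $j\le L^2+1$ tuples, so $|S|\le\sqrt n$ throughout.

Each tuple after the first contains the pair being processed, which lies in an earlier tuple. Let $r$ count the other positions, over all tuples, that hold a constant seen before. The history then has
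$$v=2+(k-2)j-r$$
constants. It has at most $k^2j$ steps. So there are at most $C^j(kj)^{2r}$ shapes with given $j$ and $r$.

Every tuple with no repeated position creates a defect on a new pair. That defect is either processed or still in $S$. Hence, if $m$ steps have been taken, then $m+|S|\ge\max(j-r,1)$. By (6) and the bounds on $w$ and $p_e$, the histories of one shape contribute in absolute value at most
$$n^v(C\beta n^{2-k})^j(c_0\beta)^{-(j-1)}\zeta^{m+|S|}\le\beta C^jn^{2-r}\zeta^{m+|S|}.$$
For $i=0,1,2$ and large $\beta$, we claim that
$$\sum_{j\le L^2+1}\ \sum_{r\ge i}j^4\,\beta C^j(kj)^{2r}n^{2-r}\zeta^{\max(j-r,1)}\le n^{2-i}. \tag{8}$$
Indeed, $\zeta^{\max(j-r,1)}\le\zeta^{1/2}(2C)^{r-j}$. The sum over $r$ is then geometric, with ratio $2C(kj)^2/n=o(1)$. What remains is $O(\beta\zeta^{1/2}n^{2-i})\sum_j2^{-j}j^{4+2i}$, and $\beta\zeta^{1/2}\to0$ as $\beta\to\infty$.

By (8), the errors from (7) total $O(2^{-L}n^2)$. For histories that are incomplete after $L$ steps, the same calculation has $\zeta^{L/2}$ in place of $\zeta^{1/2}$. Both contributions are $o(1)$.

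**Step 4: the function $G_\tau$.** Define $G_\tau$, using (5), as the sum of four parts:

- the affine term in (2);
- the ideal energy $(n)_2(T-T_0)$;
- the displayed approximation of $\log Z_0$;
- the contributions of all complete histories, integrated over $\vartheta$.

This gives the asserted formula. The first three parts satisfy property 1 directly. For the fourth, taking $i\le2$ derivatives multiplies our bound for a shape by $O(j^in^{-i})$, so (8) gives property 1.

For property 2, take a cycle of $B$ and flip, in every label, the coordinates that belong to its edges. This permutes the blocks and preserves all ideal fragments, with $\tau$ unchanged. So it preserves $G_\tau$. Any two edges at $a$ lie on a common cycle, so these permutations generate a group that is transitive on the blocks of class $a$. They fix every balanced point. At such a point, moving mass between two blocks of one class therefore has derivative zero.

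For property 3, the first three parts are independent of $\tau$ at balanced points, by Lemma 2(a). A shape with $r=0$ is a clique tree, and a shape with $r=1$ is a clique tree with two vertices identified. In both cases the weight is a product of local functions on the cliques. Expand (5). By Lemma 2(b), every term in which $r$ plus the number of identifications is at most one is independent of $\tau$. The other terms are bounded by (8): with $i=0$ and a factor $O(v^4/n^2)$, with $i=1$ and a factor $O(v^2/n)$, and with $i=2$. Each of these totals is $O(1)$. ∎

### Rounding

In the next lemma, all probabilities are conditioned on the world being good.

**Lemma 4.** (a) *There is a function $\Xi$ of real class sizes, with Hessian $-2\Lambda I+O(1)$ and maximizer $N^*=N^\circ+O(n/\Lambda)$, such that $P(N=\nu)\propto e^{\Xi(\nu)+O(J)}$. Moreover,*
$$\mathbb E\big[\,|N-N^*|\;\mathbb 1[\,|N-N^*|_\infty\ge2/3\,]\,\big]\le\delta'. \tag{9}$$
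(b) *If $\nu$ has sign $s$, then given $N=\nu$, we have $(-1)^{|\tau|}=s$ with probability $1-O(e^{-J})$.*

*Proof.* By Lemma 1, we may sum the weights in Lemma 3 over all descriptions. Let $\bar{\mathbf n}$ be the balanced vector with class sizes $N$. Parseval's identity gives $|\mathbf n-\bar{\mathbf n}|\le|\mu|$. So the three properties in Lemma 3 imply
$$G_\tau(\mathbf n)=G_0(\bar{\mathbf n})+O(1+|\mu|^2).$$
There are $n!/\prod_bn_b!$ assignments of constants to blocks. By log-convexity of the gamma function, this number is at most $\mathcal M(N)=n!/\prod_b\bar n_b!$. It is at least $\mathcal M(N)/2$ when $|\mu|=O(1)$. Put
$$\Xi(N)=-\Lambda|N-N^\circ|^2+G_0(\bar{\mathbf n})+\log \mathcal M(N).$$
The claims about its Hessian and maximizer follow from property 1.

Given $N$, the integer vector $\mu$ determines $\mathbf n$. The total weight of $(N,\tau)$, divided by $e^{\Xi(N)}$, is thus at most
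$$C\sum_\mu e^{-JQ+C|\mu|^2}. \tag{10}$$
It is at least $ce^{-JQ}$ for any feasible $\mu$ with $|\mu|=O(1)$. Such a $\mu$ always exists, and $Q\ge|\mu|^2$. So the ratio lies between $e^{-CJ}$ and $C$, which proves the formula for $P(N=\nu)$.

Let $\nu^*$ be an integer vector nearest to $N^*$. If $|\nu-N^*|_\infty\ge2/3$, then $|\nu-N^*|^2-|\nu^*-N^*|^2\ge4/9-1/4$. Since $|\nu^*-N^*|^2\le t/4$, this difference is also at least $c|\nu-N^*|^2$. Therefore
$$P(N=\nu)\le\exp(CJ-c\Lambda|\nu-N^*|^2),$$
and (9) follows for large $\Lambda$.

(b) Put $s_1=s$ and $s_a=1$ for $a\ge2$. All class sizes $\nu_a$ are odd, so every $\mu_{a,\chi}$ is odd. Hence $Q\ge Q_0:=\sum_a(|\Gamma_a|-1)$.

Suppose that $Q=Q_0$. Write the block sizes in class $a$ as a common integer plus integers $z_y$ with $\sum_yz_y=s_a$. All $|\mu_{a,\chi}|$ equal 1, so Parseval's identity gives $\sum_yz_y^2=1$. Thus exactly one block, with label $y_a$, deviates, and $\mu_{a,f}=s_a(-1)^{y_a(f)}$. The edge terms of $Q$ vanish exactly when
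$$(-1)^{\tau_f}=s_as_b(-1)^{y_a(f)+y_b(f)}\qquad\text{for all }f=ab .$$
Multiplying over all edges gives $(-1)^{|\tau|}=\prod_as_a^{\deg a}=s$. Conversely, these equations define a $\tau$ with $Q=Q_0$ for any choice of the $y_a$.

The stated parity therefore has relative weight at least $ce^{-JQ_0}$. For the other parity, $Q\ge\max(Q_0+1,|\mu|^2)$, so (10) is at most $Ce^{-J(Q_0+1)}$. ∎

### Proof of Proposition 3

Let $\nu$ be the vector of sign $s$. Conditioning on good worlds changes the expected counts by $o(1)$.

Suppose that $\nu_a\le N_a^*$; the other case is symmetric. If $N_a<\nu_a$, then $|N_a-N_a^*|\ge\nu_a-N_a\ge1$. So (9) bounds the expected negative part of $N_a-\nu_a$ by $\delta'$. The mean of $N_a-\nu_a$ is at most $\delta'+o(1)$, so $\mathbb E|N_a-\nu_a|\le3\delta'+o(1)$. Thus $N=\nu$ with probability $1-O(\delta')$. By Lemmas 1 and 4(b), outside an event of probability $O(\delta'+e^{-J})$ the world is good and $(-1)^{|\tau|}=s$.

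By exchangeability, we may take $c_1,\dots,c_t$ to be random distinct constants. In a good world, $q_0$ then has probability at least $c$. Given $q_0$, the tuple contains a defective pair with probability $O(\gamma)$. If it contains none, then $q$ holds exactly when $|\tau|$ is odd. The total error is $O(\delta'+e^{-J}+\gamma)\le\delta$. ∎

### From Marginals to Weights

Let $\Phi_0=(T_{\alpha_1},\dots,T_{\alpha_l},F_1,\dots,F_t)$.

**Lemma 5.** *The function $\lambda\mapsto\psi(\lambda\cdot\Phi_0)$ is strictly convex where $\lambda\cdot\Phi_0\in\mathcal O$.*

*Proof.* Fix a compact segment in this set, with direction $z\ne0$. The second derivative of $\psi_n$ along it is $\operatorname{Var}((n)_2\,z\cdot\Phi_0)/(n)_2$. It suffices to bound this below by some $c'>0$ that is independent of large $n$. Here $c'$ may depend on the segment and on all parameters. There are three cases.

*Some $z_i$ with $2\le i\le l$ is nonzero.* Consider the ordered pairs $(u,v)$ whose core has type $i$ and for which $M_1(u,v)$ holds. Their expected number is at least $c'n^2$, because the classes have linear size and every state of a pair has conditional probability bounded below. Condition on all atoms except $M_i(u,v)$ on these pairs. The free atoms affect only $\alpha_i$. They are independent with bounded log-odds, and each changes $(n)_2\,z\cdot\Phi_0$ by $|z_i|$. The expected conditional variance is therefore at least $c'n^2$.

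*These coordinates vanish, but $z_1\ne0$.* Condition on all atoms except $M_1(u,v)$ for $u\ne v$. Again the free atoms are independent with bounded log-odds. In a good world, at least half of them change $(n)_2T_{\alpha_1}$ by at least $1/2$. The same bound follows.

*Only frequency coordinates are nonzero.* Say the coefficient of $F_a$ is nonzero. By Lemma 4(a), both $\nu^*$ and its neighbour in coordinate $a$ have probability at least $c'$. The corresponding values of $(n)_2\,z\cdot\Phi_0$ differ by a fixed multiple of $n-1$. ∎

### Proof of Theorem 2

(a) Choose $\lambda^*$ close to the weights of $T_0$, at a point where $\psi(\lambda\cdot\Phi_0)$ is differentiable. Let $\theta^*$ be the gradient there. Take a small closed ball around $\lambda^*$ on which $\lambda\cdot\Phi_0\in\mathcal O$ and $\lambda_1<0$.

By Lemma 5, $\psi(\lambda\cdot\Phi_0)-\lambda\cdot\theta^*$ is smaller at $\lambda^*$ than on the boundary of the ball, by a positive margin. By uniform convergence, this remains true for $\psi_n(\lambda\cdot\Phi)-\lambda\cdot\theta$ whenever $n$ is large, $\varepsilon$ is small, and $\theta$ lies in a small open ball $U$ around $\theta^*$. This function then has a minimizer $\lambda$ inside the ball, and $\mathbb E\,\Phi=\theta$ there. Hence
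$$P_{n,\Phi,\theta}=P_{n,\lambda\cdot\Phi}\qquad\text{with }\lambda\cdot\Phi\in\mathcal O .$$
So $U$ lies in the polytope for all large $n$. Since the polytopes are nested, every $\theta\in U$ is interior. Also, $-\lambda$ is a supergradient of $V_n$ at $\theta$, and $-\lambda_1$ is bounded below by a positive constant on $U$. Thus $V$ is strictly increasing in $\theta_1$, and the first constraint is active.

Let $\theta_F$ be the last $t$ coordinates of $\theta$. The expected counts are exactly $n\theta_F$. Changing each coordinate of $\theta_F$ by at most $g/n$ turns $n\theta_F$ into an integer vector of either sign, so Proposition 3 gives the last claim of (a).

For almost every $\theta$, the number 1 and the coordinates of $\theta_F$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $n\theta_F$ is then within $\delta'$ of a vector of each sign for infinitely many $n$. Proposition 3 gives the two limit inequalities.

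(b) Fix $T\in\mathcal O$, and consider the statistics $T+z\cdot F\in\mathcal O$ with $z\in\mathbb R^t$. In Lemma 4, this replaces $\Xi(N)$ by $\Xi(N)+(n-1)z\cdot N$. Call the new maximizer $N^*(z)$.

Given $z$ and a sign $s$, choose $\nu$ of that sign within $O(1)$ of $N^*(z)$. The vector $z'=-\nabla\Xi(\nu)/(n-1)$ is within $C\Lambda/n$ of $z$, and $N^*(z')=\nu$. By strong concavity, $|N^*(z'')-\nu|\le1/3$ whenever $|z''-z'|\le\Lambda/(3n)$. For these $z''$, (9) gives $N=\nu$ with probability $1-O(\delta')$. The rest of the proof of Proposition 3 then applies.

So, for large $n$, the ball of radius $C\Lambda/n$ around $z$ contains a fixed fraction of points with prediction at most $\delta$. For any $n_0$, the set of $z$ whose prediction exceeds $\delta$ for all $n\ge n_0$ therefore has no Lebesgue density point, and so has measure zero. The same argument applies to the other sign. Fubini's theorem gives (b) on $\mathcal O$.

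For $k=3,4$, restrict both arguments to $\mathcal T_k\subset\mathcal T_5$. This subspace contains $T_0$ and all members of $\Phi_0$. ∎

### Proof of Theorem 4

Differentiability at $\lambda^*$ and the exponential Markov inequality show that $\Phi_0\to\theta^*$ in probability under $P_{n,\lambda^*\cdot\Phi_0}$. So there are good worlds $\Upsilon$, of arbitrarily large size $n_0$, with $\Phi_0(\Upsilon)$ arbitrarily close to $\theta^*$.

Expand $\Upsilon$ as in Kuželka et al. (2018), replacing each constant by interchangeable copies. Use multiplicities that sum to $n$ and differ from $n/n_0$ by a bounded amount. The statistics change by $O(1/n_0)+o(1)$, since three random constants are copies of different constants with probability $1-O(1/n_0)$. Fix $\Upsilon$ so that the resulting marginals lie in $U$ for all large $n$.

Adjust one multiplicity in each class $a\ge1$, compensating in class 0, so that the class sizes have sign $+1$. Call the result $\aleph^+$. To obtain $\aleph^-$, remove two copies of a constant of class 1 and add two copies of a constant of class 0. The sign is now $-1$. Proposition 3 and the proof of Theorem 2(a) give the two predictions.

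The sample is determined, up to isomorphism, by the number of sampled copies of each constant. Let $a,b$ be the two affected multiplicities in $\aleph^+$, and let $a',b'$ be their numbers of unsampled copies. The likelihood ratio of $\aleph^-$ to $\aleph^+$ for the counts is
$$\frac{a'(a'-1)}{a(a-1)}\cdot\frac{(b+1)(b+2)}{(b'+1)(b'+2)} .$$
We have $a,b\sim n/n_0$. If $n-m\to\infty$, then $a',b'\sim(n-m)/n_0$ in probability. The ratio tends to 1 in probability under $\aleph^+$, so the total variation distance tends to zero. ∎

### Proof of Proposition 5

Let $v_n(\theta)$ be the optimal value of (3). The objective is concave and takes values in $[0,B_0]$, with $B_0$ independent of $n$. Entropy is 1-strongly concave in the $\ell_1$ norm. So any feasible $P$ whose objective is within $\epsilon$ of the optimum satisfies
$$\|P_\ell-(\widetilde P_{n,\theta})_\ell\|_1\le\sqrt{2\epsilon/\eta}. \tag{11}$$

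For $n'>n$, restrict $\widetilde P_{n',\theta}$ to $n$ constants. The result is feasible, and by (1) its objective is at least $v_{n'}(\theta)$. Hence $v_n(\theta)$ decreases to a limit, and (11) shows that the width-$\ell$ marginals form a Cauchy sequence.

Suppose that the ball of radius $3\rho$ around $\theta$ lies in all the polytopes, and that $0<|\theta'-\theta|\le\rho$. Put $a=|\theta'-\theta|/(\rho+|\theta'-\theta|)$. Take an exchangeable distribution whose marginals lie at distance $\rho$ from $\theta$, on the side opposite to $\theta'$. Mix it, with weight $a$, into $\widetilde P_{n,\theta'}$. The mixture has marginals $\theta$ and objective at least $v_n(\theta')-aB_0$.

The symmetric argument gives $v_n(\theta')\ge v_n(\theta)-aB_0$. By (11), the width-$\ell$ marginals of $\widetilde P_{n,\theta}$ and $\widetilde P_{n,\theta'}$ are within $2a+\sqrt{4aB_0/\eta}$ of each other in $\ell_1$. ∎

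## References

Alvarado, J.; Ramon, J.; and Wang, Y. 2026. Constrained multi-relational graphons with maximum entropy. arXiv:2607.22383.

Cai, J.-Y.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4).

Chatterjee, S., and Diaconis, P. 2013. Estimating and understanding exponential random graph models. *Annals of Statistics* 41(5).

Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43(1).

Dvořák, Z. 2010. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory* 64(4).

Grove, A. J.; Halpern, J. Y.; and Koller, D. 1996. Asymptotic conditional probabilities: The non-unary case. *Journal of Symbolic Logic* 61(1).

Israel, R. B. 1979. *Convexity in the Theory of Lattice Gases*. Princeton University Press.

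Jaeger, M., and Schulte, O. 2018. Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564.

Koponen, V. 2025. Domain size asymptotics for Markov logic networks. arXiv:2509.04192.

Kuželka, O., and Kungurtsev, V. 2019. Lifted weight learning of Markov logic networks revisited. In *AISTATS*. arXiv:1903.03099.

Kuželka, O.; Wang, Y.; Davis, J.; and Schockaert, S. 2018. Relational marginal problems: Theory and estimation. In *AAAI*. arXiv:1709.05825.

Mittal, H.; Bhardwaj, A.; Gogate, V.; and Singla, P. 2019. Domain-size aware Markov logic networks. In *AISTATS*.

Newman, C. M., and Stein, D. L. 1992. Multiple states and thermodynamic limits in short-ranged Ising spin-glass models. *Physical Review B* 46(2).

Poole, D.; Buchman, D.; Kazemi, S. M.; Kersting, K.; and Natarajan, S. 2014. Population size extrapolation in relational probabilistic modelling. In *Scalable Uncertainty Management*.

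Richardson, M., and Domingos, P. 2006. Markov logic networks. *Machine Learning* 62(1–2).

Ruelle, D. 1969. *Statistical Mechanics: Rigorous Results*. Benjamin.

Shalizi, C. R., and Rinaldo, A. 2013. Consistency under sampling of exponential random graph models. *Annals of Statistics* 41(2).

Tousinejad, Y., and Koponen, V. 2026. Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715.

Weitkämper, F. 2021. Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140.
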